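# Nearly Tight Memory and Query Bounds for Approximating Convex Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halman, Nannicini, and Orlin [*SIAM J. Optim.*, 25 (2015), pp. 317–350] gave a fully polynomial-time approximation scheme (FPTAS) for convex stochastic dynamic programs with a scalar integer state. Its stated running time grows as $T^2/\epsilon$, for $T$ periods and relative error $\epsilon$. We study how far it can be improved. Let $\Lambda$ be the largest logarithmic range of a value function. First, we show that the scheme stores only $O(\Lambda\sqrt{T/\epsilon})$ points per period. When costs may vanish, however, $\Lambda$ can be of order $T$, and we give an example on which the stated running time fails. Second, we prove two unconditional lower bounds that the scheme, with rounded values, attains up to polylogarithmic factors. Every algorithm that makes one backward pass, even a randomized one, needs $\tilde\Omega(\Lambda\sqrt{T/\epsilon})$ bits of memory. Every deterministic algorithm that asks arbitrary yes/no questions about single periods, in any order, needs $\tilde\Omega(\Lambda T^{3/2}/\sqrt\epsilon)$ questions. Both bounds use random variables with large supports and require $T$ and $\Lambda$ to be at least polylogarithmic. Third, for unrestricted algorithms and constant supports, we show that a constant-factor approximation in time truly subquadratic in $T$ would give an exponential speedup for the satisfiability of general Boolean circuits.

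**Key words.** dynamic programming, fully polynomial-time approximation scheme, $K$-approximation sets, lower bounds, communication complexity

**AMS subject classifications.** 90C39, 90C59, 68Q17

## 1. Introduction.

The subject of this paper is the finite-horizon stochastic dynamic program (DP) with one integer state variable. The state moves according to $I_{t+1}=f_t(I_t,x_t,D_t)$, where

- $t=1,\dots,T$ is the period;
- $I_t\in\mathcal S_t$ is the state;
- $x_t\in\mathcal A_t(I_t)$ is the action;
- $D_1,\dots,D_T$ are independent random variables with finite, explicitly listed supports.

Period $t$ costs $g_t(I_t,x_t,D_t)\ge0$, and the final state costs $g_{T+1}(I_{T+1})\ge0$. The least expected total cost is $z^*=z_1(I_1)$, where $z_{T+1}=g_{T+1}$, $z_t=\mathcal B_tz_{t+1}$, and

$$(\mathcal B_t\varphi)(I)=\min_{x\in\mathcal A_t(I)}\mathbb E\big[g_t(I,x,D_t)+\varphi(f_t(I,x,D_t))\big].\tag{1.1}$$

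For convex DPs, defined in section 2, the FPTAS of Halman, Nannicini, and Orlin [8] follows this recursion and replaces each value function by a piecewise linear interpolant. The errors of successive periods multiply, so each period is allowed a relative error of about $\epsilon/T$. This precision determines the size of the interpolants, and hence the running time.

The $\epsilon/T$ rule looks pessimistic. A single $(1+\epsilon)$-approximation of any $z_t$ holds all the information about later periods that is needed to approximate $z^*$. One may hope to do better by allocating the error adaptively, as in [8, sect. 4.4], by using another representation, by rounding at random so that errors cancel, or by making several passes. We show that the first three ideas save at most a polylogarithmic factor of memory in the worst case. The fourth saves at most a polylogarithmic factor of queries for deterministic algorithms.

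The bounds involve $\Lambda$, which is essentially the logarithm of the largest ratio between two positive values of the same function $z_t$.

1. *The cost of the FPTAS.* It stores $O(\Lambda\sqrt{T/\epsilon})$ points per period (Theorem 3.1). If the terminal cost is positive, this replaces $T^2/\epsilon$ by $T^{3/2}/\sqrt\epsilon$ in the running time, up to logarithmic factors. If costs may vanish, it can be forced to store $\Omega(T^{5/2}/\sqrt\epsilon)$ points in total (Theorem 3.3). Thus the running time in [8, Thm. 3.3] does not hold as stated.
2. *Matching lower bounds.* A randomized backward pass needs $\tilde\Omega(\Lambda\sqrt{T/\epsilon})$ bits of memory (Theorem 4.1). A deterministic algorithm needs $\tilde\Omega(\Lambda T^{3/2}/\sqrt\epsilon)$ single-period queries (Theorem 4.2). These are our main results. They allow large supports and assume that $T$ and $\Lambda$ are at least polylogarithmic.
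3. *Unrestricted algorithms.* Any constant-factor approximation in time truly subquadratic in $T$, even for supports of size six, would speed up circuit satisfiability exponentially (Corollary 5.2).

The idea behind the main results is that convex DPs can be multiplied. Many small instances can be chained so that the optimal value is the product of their values, while every value function keeps the range it had in its own instance.

Section 2 fixes the models and states the limitations of our results. Section 3 analyzes the FPTAS. Section 4 gives the unconditional lower bounds and section 5 the reduction from circuits. Open questions are in section 6, and the longer proofs are in Appendix A.

### 1.1. Literature review.

$K$-approximation sets were introduced in [6] and developed into a general framework in [5]. The work [8] specializes them to convex functions by using slopes, and [7] allows vector actions. The negative results in these papers separate polynomial from superpolynomial complexity. Exact solution is #P-hard [6], and bivariate convex functions need not have succinct approximations [5, 7]. We know of no earlier lower bound that captures the accumulation of errors for a scalar state. Counting distinguishable functions, as in [7], cannot give one, because a single value function can be approximated with $O(\Lambda/\sqrt\epsilon)$ points. The square-root dependence for a single function is classical [14, 16], and Theorem 3.1 shows that the routine of [8] already attains it.

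A related line of work bounds the number of iterations of stochastic dual dynamic programming [12, 13, 21]. The closest result is due to Zhang and Sun [21], who show that their deterministic algorithm can need order $(T/\epsilon)^{d/2-1}$ iterations to reach additive error $\epsilon$ in dimension $d$. That bound concerns one algorithm and says nothing for $d\le2$.

Our communication arguments use known tools. Theorem 4.2 rests on the rectangle argument for gap equality; see [11]. Theorem 4.1 combines the Fourier analysis of hidden matching problems [4, 19], the masking used in pattern matrices [17], the dual of approximate degree [3, 15, 18], and a hybrid argument as in [10]. The satisfying-pair formulation in section 5 follows [1]. Our contribution is to realize these problems as convex DPs.

## 2. Preliminaries.

### 2.1. Definitions.

Intervals of states and actions are intervals of integers. We write $y^+=\max\{y,0\}$ and assume $0<\epsilon<1$.

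**Definition 2.1** (see [5, 8]). *A DP is* convex *if the following conditions hold.*

1. *The sets $\mathcal S_t$ and $\mathcal A_t(I)$ are intervals. The feasible pairs $(I,x)$ of a period are the integer points of a polygon whose edges make multiples of $45^\circ$ with the axes.*
2. *Transitions have the form $f_t(I,x,d)=a(d)I+b(d)x+c(d)$, with $a(d),c(d)\in\mathbb Z$ and $b(d)\in\{-1,0,1\}$.*
3. *The function $g_{T+1}$ is convex. For each $d$, $g_t$ is a sum of nonnegative univariate convex functions of the state, the action, and the next state.*

For a convex DP, $\mathcal B_t$ preserves convexity [5]. It is monotone, and $\mathcal B_t(K\varphi)\le K\mathcal B_t\varphi$ for $K\ge1$. A period is *free* if $g_t\equiv0$. In that case $\mathcal B_t(K\varphi)=K\mathcal B_t\varphi$ for all $K\ge0$.

For $\varphi\ge0$ on an interval $D$, let $\varphi^{\max}$ and $\varphi^{\min}$ be its largest and its smallest positive value, and let $\sigma_\varphi(y)=\varphi(y+1)-\varphi(y)$. The *logarithmic range* is

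$$\Lambda(\varphi)=\log_2\big(2|D|\,\varphi^{\max}/\varphi^{\min}\big),\qquad \Lambda=\max_t\Lambda(z_t),$$

where the ratio is read as 1 if $\varphi\equiv0$.

Let $n^*$ be the largest support size and $p_{\min}$ the least positive probability. Let $U\ge2$ bound the absolute values of states and actions, and let $\beta$ bound the bit length of cost values and probabilities. Put $L=\log_2(TU\beta/\epsilon)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L$.

As in [8], $U_g$ is the ratio of the largest to the smallest positive cost, and $U_\sigma$ is the corresponding ratio for absolute slopes of the costs. Free periods are ignored in these ratios. A positive value of $z_t$ is at least $p_{\min}^T$ times the smallest positive cost, so

$$\Lambda\le O(\log(TUU_g))+T\log_2(1/p_{\min}).\tag{2.1}$$

The last term can be dropped if $g_{T+1}$ is positive everywhere.

An algorithm *solves* an instance if it returns a number in $[z^*,(1+\epsilon)z^*]$. In both models below, $T$, $\epsilon$, $I_1$, and the state spaces are known, and computation is unlimited. The *data* of period $t$ are $\mathcal A_t,f_t,g_t$ and the law of $D_t$. The data of period $T+1$ are $g_{T+1}$.

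**Definition 2.2.** *A* backward algorithm with $s$ bits *sees the data of periods $T+1,T,\dots,1$ in this order. It has full access to the current period and carries a string of $s$ bits from one period to the next. Random bits, if it uses any, are always available and do not count as memory.*

**Definition 2.3.** *A* query algorithm *is a deterministic decision tree. Each node chooses a period and evaluates an arbitrary Boolean function of the data of that period.*

A query algorithm can simulate any deterministic method that accesses the instance through single-period subproblems. A subproblem with a $w$-bit answer, such as a rounded value of $(\mathcal B_t\varphi)(I)$, an action, or a cutting plane, costs $w$ queries. The function $\varphi$ may depend arbitrarily on earlier answers.

### 2.2. Limitations of the lower bounds.

Our results are worst-case statements about the class in Definition 2.1. The hard instances use random coefficients $a(d),b(d)$, have states of zero cost, and involve values that are exponentially small in $T$. We claim no lower bound for the inventory and cash management models tested in [8].

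In section 4 the supports have size up to $O(\Lambda\sqrt{T/\epsilon})$. Some growth of the supports is necessary there, since a short input can be stored whole. The matching upper bounds hold for every support size. In section 5 the supports have constant size.

### 2.3. The algorithm.

Let $\varphi\ge0$ be convex on $D$. A subset $W\subseteq D$ containing both endpoints is a *$K$-approximation set* if the linear interpolant of $\varphi$ on $W$ is at most $K\varphi$ [8, Def. 3.1].

> **Algorithm 1. Interpolation scheme.**
>
> 1. For $t=T+1,\dots,1$:
>    - let $\bar z_t=g_{T+1}$ if $t=T+1$, and $\bar z_t=\mathcal B_t\hat z_{t+1}$ otherwise;
>    - choose $K_t\ge1$ and a $K_t$-approximation set $W_t$ of $\bar z_t$;
>    - let $\hat z_t$ interpolate $\bar z_t$ on $W_t$.
> 2. Return $\hat z_1(I_1)$.

A run is *admissible* if $\prod_tK_t\le1+\epsilon$. By induction, an admissible run satisfies

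$$z_t\le\bar z_t\le\hat z_t\le(1+\epsilon)z_t.\tag{2.2}$$

The FPTAS of [8, Thm. 3.3] takes $K_t=1+\epsilon/(2(T+1))$ and computes $W_t$ with the routine ApxSetSlope. For nondecreasing $\varphi$, this routine starts at the left endpoint and moves from $x$ to the largest $y\in D$ with

$$\varphi(y)\le K\big(\varphi(x)+\sigma_\varphi(x)(y-x)\big).\tag{2.3}$$

A general convex function is first split at a minimizer. The adaptive variant in [8, sect. 4.4] is also admissible, with $K_t$ the factor actually achieved in period $t$.

## 3. The running time of the FPTAS.

We begin with the upper bounds that section 4 will match.

**Theorem 3.1.**

1. *For convex $\varphi\ge0$ and $1<K\le2$, ApxSetSlope returns $O(\Lambda(\varphi)/\sqrt{K-1})$ points.*
2. *The FPTAS of [8] stores $O(\Lambda\sqrt{T/\epsilon})$ points per period. It evaluates the functions $\bar z_t$ a total of $O(L\Lambda T^{3/2}/\sqrt\epsilon)$ times.*
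3. *Convex DPs are solved by a deterministic backward algorithm with $O(L\Lambda\sqrt{T/\epsilon})$ bits, and by a query algorithm with $O(L\Lambda T^{3/2}/\sqrt\epsilon)$ queries.*

The proof is in Appendix A. The analysis in [8] tracks the growth of the value and of the slope separately, and the square root comes from tracking them together.

With unit-cost oracles, the running time stated in [8, Thm. 3.3] is $\tilde O(n^*T^2\epsilon^{-1}\log\min\{U_\sigma,TU_g\})$, where we read the logarithm as at least 1. This bound uses the ranges of the cost functions. The approximation sets, however, are built for the value functions, whose ranges can include the last term of (2.1). To show that this matters, we first prescribe a value function using costs of slope 0 and 1.

**Lemma 3.2.** *Let $0<w_1\le\dots\le w_q$ be rational and let $c_1,\dots,c_q\ge0$ be integers. On any state space $[0,M]$ there is a convex DP with $q-1$ periods, no decisions, and costs $(I-c_j)^+$, whose initial value function is $w_q^{-1}\sum_jw_j(I-c_j)^+$.*

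*Proof.* The terminal cost is $(I-c_1)^+$. For $j=2,\dots,q$, prepend a period that charges $(I-c_j)^+$, keeps the state with probability $w_{j-1}/w_j$, and otherwise moves to state 0. All value functions vanish at 0, and the formula follows by induction. ∎

**Theorem 3.3.** *For every $\epsilon$ and every $T=4n+1$ with $n\ge32$, there is a convex DP without decisions, with $U_\sigma=1$ and $U,U_g=O(T^{3/2}/\sqrt\epsilon)$, on which every admissible run of Algorithm 1 has*

$$\sum_t|W_t|=\Omega(T^{5/2}/\sqrt\epsilon).$$

The proof, in Appendix A, finds these points in periods whose support has size $n^*$. For fixed $\epsilon$, the FPTAS therefore performs $\Omega(n^*T^{5/2})$ operations, against a stated bound of $\tilde O(n^*T^2)$. Its approximation guarantee is unaffected, and by (2.1) it remains an FPTAS.

## 4. From small errors to large ones.

Theorem 3.3 applies only to interpolation. We now allow any representation. Given $T$, $\epsilon$, and a bound $\lambda$ on the logarithmic range, put $\ell=\log_2(\lambda T/\epsilon)$. We assume

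$$\min\{T,\lambda\}\ge C\max\{1,\ell\}^5,\tag{4.1}$$

where $C$ is a sufficiently large absolute constant.

Let $\mathcal C(T,\lambda,\epsilon)$ be the class of convex DPs with $T$ free periods, terminal cost $g_{T+1}(I)=I$ on $\{0,1\}$, and

$$\Lambda\le\lambda,\qquad L\le C\ell,\qquad n^*\le\lambda\sqrt{T/\epsilon}+2.$$

These instances have $U_g=U_\sigma=1$. They ask for the least probability of ending in state 1.

**Theorem 4.1.** *Under (4.1), a randomized backward algorithm that solves each instance of $\mathcal C(T,\lambda,\epsilon)$ with probability at least $2/3$ needs $\Omega(\ell^{-5}\lambda\sqrt{T/\epsilon})$ bits.*

**Theorem 4.2.** *Under (4.1), a deterministic query algorithm that solves each instance of $\mathcal C(T,\lambda,\epsilon)$ makes $\Omega(\ell^{-3/2}\lambda T^{3/2}/\sqrt\epsilon)$ queries on some instance.*

Both bounds match Theorem 3.1(3) up to powers of $\ell$. They apply in particular when $\lambda$ is polylogarithmic, so they do not depend on the large ranges behind Theorem 3.3.

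### 4.1. Multiplying instances.

Fix an integer $r\ge1$. A *block* is a sequence of free periods whose first state space contains $\{0,1\}$ and whose final state space is $[-2^r,2^r]$. We require that, with terminal cost $I^+$, its value at state 0 is zero. Its value at state 1 is called the *value of the block*.

**Lemma 4.3.** *Blocks with values $v_1,\dots,v_J$ can be chained, with $r+1$ fixed free periods after each, into a convex DP with terminal cost $I$ on $\{0,1\}$, initial state 1, and $z^*=\prod_j2^{-r}v_j$. Every value function of this DP is a multiple of $I^+$ or of a value function of one block.*

*Proof.* A *halving period* leads from $[-2M,2M]$ to $[-M,M]$. The action satisfies $|x|\le M$ and $|I-x|\le M$, and the next state is $x$ or $I-x$ with equal probability. This period maps the function $I^+$ to

$$\min_x\tfrac12\big(x^++(I-x)^+\big)=\tfrac12I^+,$$

with the minimum attained at $x=\lfloor I/2\rfloor$.

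A *closing period* leads from $[-1,1]$ to $\{0,1\}$. Its action satisfies $I^+\le x\le1$, and its next state is $x$. It maps the function $I$ on $\{0,1\}$ to $I^+$. Both kinds of period satisfy Definition 2.1.

Follow block $j$ by $r$ halving periods and a closing period. By homogeneity, the resulting sequence maps the function $vI$ on $\{0,1\}$ to $2^{-r}v_jvI$ on $\{0,1\}$. Induction over the blocks gives both claims. ∎

### 4.2. Writing and reading bits.

Fix positive integers $k,R,m$. Put $N=kR$ and suppose $4mN\le2^r$. Let $h_p=2^{\lfloor p/R\rfloor}$. For $X\in\{0,1\}^N$, extended by zeros outside $[1,N]$, define

$$\psi_X(p)=2\sum_{j=0}^{N+1}h_j(p-j)^++h_pX_p .$$

We write $\psi_0$ for the function of the all-zero string.

**Lemma 4.4.** *There is a free period from $[-2^{r-1},2^{r-1}]$ to $[-2^r,2^r]$, the* writer of $X$, *that maps $I^+$ to a multiple of $\psi_X$. The multiple does not depend on $X$. The positive values of $\psi_X$ on the state space lie in $[1,H]$, where $H=2^{2r+k+1}$, and*

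$$h_p\le\psi_0(p)\le8R^2h_p\qquad(1\le p\le N+1).\tag{4.2}$$

*Proof.* The second difference of $\psi_X$ at $j$ vanishes outside $[0,N+1]$. Inside, it equals

$$w_j=2h_j(1-X_j)+h_{j-1}X_{j-1}+h_{j+1}X_{j+1}\ge0 .$$

Hence $\psi_X(I)=\sum_jw_j(I-j)^+$, and $\sum_jw_j=2\sum_{j=0}^{N+1}h_j$ does not depend on $X$. The writer moves from $I$ to $I-j$ with probability proportional to $w_j$. The values of $\psi_X$ are integers and are at most $2^r(N+2)2^{k+1}\le H$.

For (4.2), first note that $\psi_0(p)\ge2h_{p-1}\ge h_p$. Next, at most $R$ indices $j<p$ have $h_j=2^{-i}h_p$, and each of them satisfies $p-j\le(i+1)R$. Thus $\psi_0(p)\le2R^2h_p\sum_{i\ge0}(i+1)2^{-i}=8R^2h_p$. ∎

So one period can store $kR$ bits in a function of logarithmic range $O(k+r)$. Each bit changes one value by a factor of at least $1+1/(8R^2)$. The next lemma, proved in Appendix A, lets earlier periods read the conjunction of any $m$ of these bits.

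**Lemma 4.5.** *Let $\eta=1/(640R^2)$ and $p_1,\dots,p_m\in[1,N]$. There are $m$ free periods, independent of $X$, which together with the writer of $X$ form a block with value in $[\kappa\rho,\kappa(\rho+\eta)]$, where*

$$\rho=\min_i\psi_X(p_i)/\psi_0(p_i).$$

*The constant $\kappa>0$ depends on neither $X$ nor the $p_i$. All value functions of the block have logarithmic range $O(m(k+r))$.*

By (4.2), $\rho=1$ if some $X_{p_i}=0$, and $\rho\ge1+80\eta$ otherwise.

We can now outline the two proofs. Chain $J=\tilde\Omega(T)$ blocks and take $R$ of order $\sqrt{J/\epsilon}$. A relative change of order $1/R^2$ in a constant fraction of the blocks then changes $z^*$ by more than a factor $1+\epsilon$. For Theorem 4.2, we show that a deterministic algorithm must learn a constant fraction of all $JN$ bits to rule out such a change. For Theorem 4.1, we choose the bits to be read so that a memory much smaller than $N$ detects the change in one block with advantage far below $1/J$.

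## 5. Handling unrestricted algorithms.

An algorithm with random access to a short input is not constrained by section 4. For such algorithms we give a reduction. Some standard hypotheses of fine-grained complexity have recently been refuted [2], so we reduce from arbitrary circuits. Circuits have AND, OR, and NOT gates of fan-in at most two, and their size counts the inputs.

**Theorem 5.1.** *Let $\Gamma(u,v)$ be a circuit of size $s$, let $u_1,\dots,u_N$ and $v_1,\dots,v_N$ be assignments to its two groups of inputs, and let $\rho\ge2$ be an integer. In time $N\,\mathrm{poly}(s,\log(N\rho))$ one can construct a convex DP and a rational $\theta>0$ such that*

- *$z^*\le\theta$ if $\Gamma(u_i,v_j)=1$ for some $i,j$;*
- *$z^*>\rho\theta$ otherwise.*

*The DP has $T=O(Ns^2)$ periods, $O(T)$ states per period, at most two actions, $n^*\le6$, $U_\sigma=1$, and $\beta=\mathrm{poly}(s,\log(N\rho))$.*

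The proof is in Appendix A. It uses the fact that $B^IF(I)$ is convex for every positive array $F$, once $B$ is large enough. A value function can therefore hold all the $u_i$, and a few periods can evaluate one gate for all of them at once.

**Corollary 5.2.** *Let $0<\gamma\le1$. Suppose that these DPs can be approximated within a constant factor in time $T^{2-\gamma}\mathrm{poly}(\beta)$. Then the satisfiability of circuits with $n$ inputs and size $s$ can be decided in time $2^{(1-\gamma/2)n}\mathrm{poly}(s)$. The implication holds for deterministic and for randomized algorithms.*

*Proof.* Split the inputs into halves, list all assignments to each half, and apply Theorem 5.1. ∎

For deterministic algorithms, the conclusion implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [20]. Conversely, recursion (1.1) solves these instances with $O(T^2)$ arithmetic operations on nonnegative numbers, which may be rounded to $O(\log(T/\epsilon))$ significant bits. So the exponent of $T$ for this class is exactly 2 unless circuit satisfiability has an exponential speedup.

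## 6. Final remarks.

Under (4.1), the scheme of [8] with rounded values is optimal up to polylogarithmic factors in two senses: in memory among backward algorithms, and in queries among deterministic algorithms.

We have not determined the running time of unrestricted algorithms. For fixed $\epsilon$, constant supports, and numbers of polylogarithmic length, Theorem 3.1 gives exponent $5/2$ in $T$, while Corollary 5.2 is evidence only against exponents below 2. The randomized query complexity is also open, since the count that drives the proof of Theorem 4.2 can be estimated by sampling.

## Appendix A. Proofs.

*Proof of Theorem 3.1.* (1) It suffices to treat nondecreasing $\varphi$. We may assume $K-1\ge|D|^{-2}$, since otherwise $|D|$ itself satisfies the bound. Let $x_0<\dots<x_k$ be the points returned, with $k\ge5$, and write $\sigma=\sigma_\varphi$.

For $i\le k-2$, the point $x_{i+1}+1$ violates (2.3) at $x_i$. In particular $\sigma(x_1)>0$ and $\varphi(x_2)>0$. For $2\le i\le k-2$ put

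$$u_i=\frac{\varphi(x_{i+1}+1)}{\varphi(x_i)},\qquad v_i=\frac{\sigma(x_{i+1})}{\sigma(x_i)} .$$

Convexity gives $\sigma(x_i)(x_{i+1}+1-x_i)\ge\varphi(x_i)(u_i-1)/v_i$. The violation of (2.3) then yields $u_i>K(1+(u_i-1)/v_i)$, that is,

$$(1-1/u_i)(1-1/v_i)>1-1/K\ge(K-1)/2 .$$

Since $\ln y\ge1-1/y$, the AM–GM inequality gives $\ln u_i+\ln v_i>\sqrt{2(K-1)}$.

We sum this over $3\le i\le k-2$. Because $x_{i+1}+1\le x_{i+2}$, we have $\sum\ln u_i\le2\ln(\varphi^{\max}/\varphi^{\min})$. Because $u_2>K$, we have $\sigma(x_3)\ge(K-1)\varphi^{\min}/|D|$, and so $\sum\ln v_i\le\ln(|D|^3\varphi^{\max}/\varphi^{\min})$. Hence $(k-4)\sqrt{2(K-1)}\le3\Lambda(\varphi)$.

(2) By (2.2), $\Lambda(\bar z_t)\le\Lambda+1$, so part (1) bounds $|W_t|$. The points $y\ge x$ satisfying (2.3) form an interval. Each point of $W_t$ is therefore found by binary search with $O(L)$ evaluations.

(3) Use $K=1+\epsilon/(4(T+1))$. Round each positive value on $W_t$ up to an integer power of $K$, and let $\hat z_t$ be the lower convex envelope of the rounded points. Then $\bar z_t\le\hat z_t\le K^2\bar z_t$, and $K^{2(T+1)}\le1+\epsilon$.

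The exponents have absolute value $O(T^2\beta/\epsilon)$, so each point takes $O(L)$ bits. This gives the backward algorithm. Once $\hat z_{t+1}$ is known, each bit of a self-delimiting encoding of $\hat z_t$ is a function of the data of period $t$. This gives the query algorithm. ∎

*Proof of Theorem 3.3.* Let $R=\lfloor\sqrt{n/(32\epsilon)}\rfloor$ and $\mathcal S_t=[0,(n+2t)R]$ for $t\le n+1$. Periods $1,\dots,n$ are free, and each adds to the state a uniform element of $[0,2R-1]$. The other $3n+1$ periods come from Lemma 3.2 and make $z_{n+1}$ proportional to $\sum_{j=0}^{3n+1}8^j(I-jR)^+$.

For $t\le n+1$, the function $z_t$ is nondecreasing, is positive on positive states, and satisfies

$$z_t(I+R)\ge8z_t(I)\qquad\text{whenever }I,I+R\in\mathcal S_t .$$

For $t=n+1$ this follows by shifting the index $j$, and averaging preserves it.

Fix $t\le n$ and $1\le y\le nR$, and write $\hat z=\hat z_{t+1}$ and $I=y-1$. By (2.2), $\hat z(I+R)\le\hat z(I+2R)/4$ and $\bar z_t(y)\le2\hat z(I+2R)$. Using the convexity of $\hat z$, we obtain

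$$\bar z_t(y-1)-2\bar z_t(y)+\bar z_t(y+1)=\frac{\sigma_{\hat z}(I+2R)-\sigma_{\hat z}(I)}{2R}\ge\frac{\hat z(I+2R)-2\hat z(I+R)}{2R^2}\ge\frac{\bar z_t(y)}{8R^2}.$$

If $y\notin W_t$, then $\hat z_t$ is linear on $[y-1,y+1]$, and this forces $K_t\ge1+1/(16R^2)$. Admissibility gives $\sum_t(K_t-1)\le\epsilon$, so at most $16R^2\epsilon\le n/2$ periods have such a $K_t$. In at least $n/2$ of the first $n$ periods, $W_t$ therefore contains all of $[1,nR]$. ∎

*Proof of Lemma 4.5.* Let $B=(2H+3m)/\eta$. We describe the periods from last to first and omit positive factors that depend on neither $X$ nor the $p_i$.

The period before the writer has state space $[-m,m]$. For $i=1,\dots,m$, it moves from $I$ to $p_i+(I-i)N$ with probability $B^i/(mB^m\psi_0(p_i))$. With the remaining probability it moves to 0. The next state has absolute value at most $2mN\le2^{r-1}$. The value function is $B^IF(I)$, where

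$$F(I)=\sum_{i=1}^mB^{i-I}\,\frac{\psi_X(p_i+(I-i)N)}{\psi_0(p_i)} .$$

Terms with $i>I$ vanish, and terms with $i<I$ sum to at most $2H/B$. Thus $F(I)=0$ for $I\le0$. For $1\le I\le m$, $F(I)$ exceeds $\psi_X(p_I)/\psi_0(p_I)\in[1,2]$ by an amount in $[0,2H/B]$.

For $j=m,\dots,2$, prepend a period from $[-j+1,j-1]$ to $[-j,j]$ with action $x\in\{0,1\}$. It moves to $I-x$ or $I+x$, with probabilities in the ratio $B:1$. Its effect is to replace $F(I)$ by

$$\min\{F(I)+F(I)/B,\;F(I+1)+F(I-1)/B\}.$$

This is zero for $I\le0$. For $I\ge1$, as long as $F\le3$, it exceeds $\min\{F(I),F(I+1)\}$ by an amount in $[0,3/B]$.

The accumulated error is at most $(2H+3m)/B=\eta$. By induction $1\le F\le3$ on positive states throughout, and at the end $F(1)\in[\rho,\rho+\eta]$. The logarithmic ranges are $O(m\log B)=O(m(k+r))$. ∎

The proofs of Theorems 4.1 and 4.2 use the same parameters. Given $m=O(\ell^2)$, set

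$$r=\lceil\ell+\log_2(4m)\rceil,\quad J=\Big\lfloor\frac{T}{m+r+2}\Big\rfloor,\quad R=\Big\lfloor\sqrt{\frac{J}{640\epsilon}}\Big\rfloor,\quad k=\Big\lfloor\frac{\lambda}{C'm}\Big\rfloor,\tag{A.1}$$

where $C'$ is a large constant chosen before $C$. By (4.1), $J$ exceeds any prescribed constant and $k,R\ge1$. Also $N=kR\le\lambda\sqrt{T/\epsilon}\le2^\ell$, so $4mN\le2^r$.

We chain $J$ blocks of $m+1$ periods by Lemma 4.3, and append idle periods to reach horizon $T$. Then $\Lambda=O(m(k+r))$, which is at most $\lambda$ by the choice of $C'$ and $C$. All probabilities have $\mathrm{poly}(\lambda)$ bits, and all supports have size at most $N+2$. The instances therefore belong to $\mathcal C(T,\lambda,\epsilon)$.

*Proof of Theorem 4.2.* Take $m=1$. For $Y\in\{0,1\}^N$ put $Y_{N+1}=0$. The *reader of $Y$* is a free period with state space $\{0,1\}$. For each $p\in[1,N+1]$ with $Y_p=0$, it moves from $I$ to $pI$ with probability $1/((N+1)h_p)$. With the remaining probability it moves to 0.

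The reader of $Y$ followed by the writer of $X$ is a block. Up to a fixed factor, its value is $b(Y)+d(X,Y)$, where

$$b(Y)=\sum_{p:Y_p=0}\frac{\psi_0(p)}{h_p},\qquad d(X,Y)=|\{p:X_p=1,\ Y_p=0\}| .$$

By (4.2), $0<b(Y)\le16R^2N$.

Now let $X,Y\in\{0,1\}^{JN}$. Cut them into $J$ pieces of length $N$, and let $V(X,Y)$ be the optimal value of the chained instance. By Lemma 4.3,

$$\frac{V(X,Y)}{V(Y,Y)}\ge1+\frac{d(X,Y)}{16R^2N}.\tag{A.2}$$

Suppose the decision tree has depth less than $JN/6$. Then one leaf is reached by the instances $(X,X)$ for more than $2^{5JN/6}$ strings $X$. A Hamming ball of radius $JN/4$ has at most $2^{0.82JN}$ points. So two of these strings, $X$ and $Y$, are at distance more than $JN/4$. After exchanging them if necessary, $d(X,Y)>JN/8$.

Each period of the instance $(X,Y)$ has the same data as in $(X,X)$ or as in $(Y,Y)$. By induction along the path, $(X,Y)$ reaches the same leaf. But the ratio in (A.2) exceeds $1+J/(128R^2)>1+\epsilon$, so the output of that leaf cannot be correct for both $(X,Y)$ and $(Y,Y)$. The depth is therefore at least $JN/6=\Omega(\lambda(T/\ell)^{3/2}/\sqrt\epsilon)$. ∎

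The proof of Theorem 4.1 needs two known facts and a lemma. For a distribution $\nu$ on a Boolean cube and a set $S$ of coordinates, write $\hat\nu(S)=\mathbb E_{x\sim\nu}(-1)^{\sum_{i\in S}x_i}$.

**Lemma A.1** (see [9] and [4, Lem. 4]). *If $\nu$ is uniform on a subset of density $\alpha$ of a Boolean cube and $0\le\vartheta\le1$, then $\sum_S\vartheta^{|S|}\hat\nu(S)^2\le\alpha^{-2\vartheta}$.*

**Lemma A.2** (see [18, Thms. 6 and 7]). *For $m\ge4$ there are distributions $\mu_0,\mu_1$ on $\{0,1\}^m$ such that $\mu_0(1,\dots,1)=0$, $\mu_1(1,\dots,1)\ge1/14$, and $\hat\mu_0(S)=\hat\mu_1(S)$ whenever $|S|<\sqrt m$.*

Indeed, [18] constructs a function that equals 1 at one vertex, has $\ell_1$-norm below 27, and is orthogonal to all polynomials of degree less than $\sqrt m$. Move that vertex to $(1,\dots,1)$, and take the normalized negative and positive parts.

For $b\in\{0,1\}$, define *experiment $b$* as follows. Draw a uniform matrix $\xi\in\{0,1\}^{m\times n}$, uniform column indices $c_1,\dots,c_m\in[1,n]$, and $y\sim\mu_b$, all independently. Put $w_i=\xi_{i,c_i}\oplus y_i$.

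**Lemma A.3.** *Let $n\ge2$, and let $\Phi$ map matrices to strings of $s\le n/4$ bits. The laws of $(\Phi(\xi),c,w)$ in the two experiments are at total variation distance at most*

$$\tau=2^{-n/4}+2^{1-\sqrt m/2}.$$

*Proof.* The law of $(\Phi(\xi),c)$ does not depend on $b$. Fibers of $\Phi$ of density below $2^{-n/2}$ have total probability at most $2^{-n/4}$. Fix any other fiber, and let $\nu$ be uniform on it.

Given this fiber and $c$, the Fourier coefficient of $w$ at a set $V$ of rows is $\hat\nu(c_V)\hat\mu_b(V)$, where $c_V=\{(i,c_i):i\in V\}$. Let $\Delta(c)$ be the distance between the two conditional laws of $w$. The Cauchy–Schwarz inequality, Parseval's identity, and Lemma A.2 give

$$\Delta(c)^2\le\frac14\sum_V\hat\nu(c_V)^2\big(\hat\mu_1(V)-\hat\mu_0(V)\big)^2\le\sum_{|V|\ge\sqrt m}\hat\nu(c_V)^2 .$$

A given set $S$ of entries occurs as some $c_V$ with probability at most $n^{-|S|}$. By Lemma A.1 with $\vartheta=2/n$,

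$$\mathbb E_c\,\Delta(c)^2\le2^{-\sqrt m}\sum_S(2/n)^{|S|}\hat\nu(S)^2\le4\cdot2^{-\sqrt m}.$$

Jensen's inequality completes the proof. ∎

*Proof of Theorem 4.1.* Take $m=\lceil2\ell+20\rceil^2$ in (A.1), and let $n=\lfloor N/(2m)\rfloor$. By (4.1), $n\ge4\ell+36$. Hence $\tau\le2^{-\ell-8}$ and $J\tau\le2^{-8}$.

For $b\in\{0,1\}$, generate the $J$ blocks by independent runs of experiment $b$. The writer's string $X$ lists the entries of $\xi$, then their complements, and is padded with zeros. In Lemma 4.5, let $p_i$ be the position of $\xi_{i,c_i}$ if $w_i=0$, and of its complement if $w_i=1$. The writer then depends only on $\xi$, the $m$ earlier periods depend only on $(c,w)$, and $X_{p_i}=y_i$.

*The values differ.* Let $\kappa_0=(2^{-r}\kappa)^J$. If $b=0$, every block has $\rho=1$, so $z^*\le\kappa_0e^{\eta J}$. If $b=1$, then with probability at least $0.99$ at least $J/20$ blocks have $y=(1,\dots,1)$, because $J$ is large. In that event,

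$$z^*\ge\kappa_0(1+80\eta)^{J/20}\ge\kappa_0e^{2\eta J}>(1+\epsilon)\kappa_0e^{\eta J},$$

where the last step uses $\eta J\ge\epsilon$. The outputs of a correct algorithm under $b=0$ and $b=1$ are thus at total variation distance more than $0.3$.

*A small memory cannot tell.* Suppose the algorithm uses $s\le n/4$ bits, and fix its random bits. Within each block it sees the writer before the periods that depend on $(c,w)$. Fix its memory on entering a block. Its memory after the writer is then a function $\Phi(\xi)$, and its memory or output after the block is a function of $(\Phi(\xi),c,w)$.

The blocks are independent given $b$. By Lemma A.3 and the triangle inequality, each block therefore increases the distance between the two laws of the memory by at most $\tau$. The outputs are at distance at most $J\tau\le2^{-8}$, and averaging over the random bits preserves this bound. This is a contradiction.

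We conclude that $s>n/4=\Omega(kR/m)=\Omega(\ell^{-5}\lambda\sqrt{T/\epsilon})$. ∎

*Proof of Theorem 5.1.* Push negations to the inputs. This gives a monotone circuit with at most $2s$ nodes, literals included, which we number in topological order. Let $G=2^{2s+5}\rho$ and $M=(N+1)G$.

*Step 1: a register program.* For each $u_i$, create a group of $2s+1$ registers: one for each node, and an accumulator. Registers of true literals of $u_i$ start at 1, and all others start at $G$. The following instructions act on all groups at once:

- Raise$(g)$ adds $G$ to register $g$.
- Lower$(g;i,j)$ replaces register $g$ by the smaller of its value and $3+(\text{register }i)+(\text{register }j)$. An operand may also be the constant 1.
- Merge replaces each register by the minimum of itself and the same register of the next group, cyclically.

For each $v$ in the second list, visit the literals of $v$ and the gates in order. Raise the node $g$, and then proceed according to its type:

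- for a true literal, Lower it with both operands the constant 1;
- for an AND gate with inputs $i,j$, apply Lower$(g;i,j)$;
- for an OR gate with inputs $i,j$, apply Lower$(g;i,i)$ and Lower$(g;j,j)$.

By induction, a false node then holds at least $G$, and a true node numbered $i$ holds at most $2^{i+2}-3$. End the round by lowering the accumulator with the output node as both operands.

After all $N$ rounds, Merge $N-1$ times. Every accumulator now holds at most $2^{2s+3}$ if a satisfying pair exists, and at least $G$ otherwise. Registers stay in $[1,M]$ throughout, and the program has $Q=O(Ns)$ instructions.

*Step 2: translation-invariant instructions.* Put $\zeta=1/(6Q)$, $Z=GM^2/\zeta$, and $P=4s+6$. Encode a configuration as an array $F$ on $\mathbb Z$ with period $NP$, using $P$ consecutive cells per group. Within a group:

- cells 0 and 1 hold $Z$;
- cell 2 holds $1/M$;
- cells $3,5,\dots,P-1$ hold the constant 1;
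- cells $4,6,\dots,P-2$ hold the registers.

We now name registers and constants by their cells. To each instruction associate the map $F\mapsto\min\{A,A'\}$ given by this table.

| Instruction | $A(I)$ | $A'(I)$ |
|---|---|---|
| Raise$(g)$ | $F(I)+\frac GZF(I-g)$ | $F(I)+\frac GZF(I-g+1)$ |
| Lower$(g;i,j)$ | $F(I)$ | $F(I-1)+F(I+1)+MF(I-g+2)+F(I-g+i)+F(I-g+j)$ |
| Merge | $F(I)$ | $F(I+P)$ |

Let $F'$ encode the next configuration. We claim that

$$F'\le\min\{A,A'\}\le(1+\zeta)F'.\tag{A.3}$$

We have $\min\{A,A'\}=F'$ for Merge, and for the other two instructions at $I\equiv g\pmod P$. Now let $I\not\equiv g$.

For Raise, one of $F(I-g)$ and $F(I-g+1)$ is at most $M$. The increase is therefore at most $GM/Z=\zeta/M\le\zeta F(I)$.

For Lower, we show that $A'(I)\ge F(I)$. If $F(I)=Z$, then a neighbor of $I$ also holds $Z$. Otherwise $F(I)\le M\le MF(I-g+2)$. This proves (A.3).

*Step 3: the DP.* Let $B=5Z^4/\zeta$. Write $A(I)=\sum_j\alpha_jF(I+j)$ and $A'(I)=\sum_j\alpha'_jF(I+j)$. The instruction becomes a free period with action $x\in\{0,1\}$. It moves to $I+j-x$ with probability proportional to $\alpha_jB^{-j}$, and to $I+j-1+x$ with probability proportional to $\alpha'_jB^{-j}$. There are at most six outcomes. Up to the normalizing factor, this period maps $B^IF(I)$ to

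$$B^I\min\{A(I)+A'(I-1)/B,\;A'(I)+A(I-1)/B\}.$$

Both $A$ and $A'$ take values in $[Z^{-2},5Z^2]$. This expression therefore lies between $B^I\min\{A(I),A'(I)\}$ and $1+\zeta$ times that quantity.

Use these $Q$ periods as periods $Q,\dots,1$, so that recursion (1.1) executes the program in order. Choose $I_1$ to be an accumulator cell with $Q(P+1)<I_1\le Q(P+1)+P$. For $t\le Q$, let $\mathcal S_t$ consist of the states within distance $(t-1)(P+1)$ of $I_1$. After period $Q$, the state lies in $[1,q]$, where $q=2Q(P+1)+P$.

For the remaining periods, apply Lemma 3.2 on $[0,q]$ with $c_j=j-1$ and $w_j=B^jF_0(j)$, where $F_0$ is the initial array. These weights increase. For $1\le I\le q$,

$$1\le\frac{\sum_jw_j(I-j+1)^+}{B^IF_0(I)}\le1+Z^2\sum_{i\ge1}(i+1)B^{-i}\le1+\zeta .$$

Let $F_Q$ be the final array, and let $\kappa$ be the product of $B^{I_1}/w_q$ and the $Q$ normalizing factors. By monotonicity, homogeneity, and (A.3),

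$$\kappa F_Q(I_1)\le z^*\le(1+\zeta)^{2Q+1}\kappa F_Q(I_1)\le2\kappa F_Q(I_1).$$

Thus $\theta=2^{2s+4}\kappa$ separates the two cases.

Finally, $T=Q+q-1=O(Ns^2)$. Every probability has $O(P\log B)=\mathrm{poly}(s,\log(N\rho))$ bits, since Lemma 3.2 uses only the ratios $w_{j-1}/w_j$. The number $\theta$ is a product of $O(T)$ rationals of this length, and a product tree with fast multiplication computes it within the stated time. ∎
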